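\documentclass[journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\dmin}{d_{\mathrm{min}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An Elementary Proof that Doubly Transitive Linear Codes Achieve Erasure Capacity under Bit-MAP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear codes with doubly transitive permutation groups, growing blocklengths, and rates converging to a number in $(0,1)$ are known to achieve capacity on the erasure channel under bit-MAP decoding.
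This paper gives a short proof from first principles, valid over every finite field.
It uses no Fourier analysis, hypercontractivity, or logarithmic Sobolev inequality, and it quotes no sharp threshold theorem.
The symbols are erased at independent uniform times, and we show that the time at which one symbol stops being recoverable from the others has variance at most $2/\log(N-1)$, where $N$ is the blocklength.
The tools are the Efron-Stein inequality and an easy case of the Brunn-Minkowski inequality, each proved here in a few lines.
With additional arguments, the method also recovers the block-MAP results for binary Reed-Muller codes and extended primitive narrow-sense BCH codes at the same rates.
\end{abstract}

\begin{IEEEkeywords}
BCH codes, Brunn-Minkowski inequality, capacity-achieving codes, erasure channels, EXIT functions, MAP decoding, Reed-Muller codes, sharp thresholds.
\end{IEEEkeywords}

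\section{Introduction}

For decades it was unknown whether the classical algebraic codes can operate at the Shannon limit.
For erasure channels, the answer came in 2015 from Kumar and Pfister~\cite{KP} and, independently, from Kudekar, Mondelli, \c{S}a\c{s}o\u{g}lu, and Urbanke~\cite{KMSU}; see also the joint paper~\cite{KKMPSU}.
This article gives a new proof of the main theorem of~\cite{KP}.

\begin{theorem*}
Consider linear codes over finite fields whose blocklengths tend to infinity and whose rates tend to $r\in(0,1)$.
If every code has a doubly transitive permutation group, then the bit-MAP erasure probability tends to $0$ for every channel erasure probability $p<1-r$.
\end{theorem*}

The original proof has two parts.
A sharp threshold theorem for symmetric monotone sets shows that the extrinsic information transfer (EXIT) function approaches a step, and the area theorem~\cite{AKtB} locates the step.
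Nearly all of the difficulty lies in the first part, which is quoted from the literature.
Its qualitative form goes back to Russo~\cite{Russo}.
The form used in~\cite{KP} is due to Talagrand~\cite{Talagrand} and to Friedgut and Kalai~\cite{FK}, who built on the harmonic analysis of Kahn, Kalai, and Linial~\cite{KKL}.
The shortest derivations known to us apply a logarithmic Sobolev inequality to martingale increments~\cite{Rossignol,FS}.
The resulting influence bound is turned into a differential inequality by the Margulis-Russo formula and then integrated.

Later proofs for Reed-Muller codes reach all binary memoryless symmetric channels~\cite{RP,AS,PR,Pfister}.
Among these, Pfister's recent argument~\cite{Pfister} is especially simple and avoids hypercontractivity.
However, these proofs use punctured codes that are substantially shorter than the original code but have nearly the same rate.
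Double transitivity does not provide such codes, as extended Reed-Solomon codes show, so these arguments do not give the theorem above.

Our proof erases the symbols at independent uniform times in $[0,1]$.
Let $T$ be the time at which a fixed symbol can no longer be recovered from the other $M=N-1$ symbols.
Counting dimensions shows that the mean of $T$ is one minus the rate.
If we vary only the erasure time of symbol $j$, then $T$ ranges over an interval $I_j$, and symmetry gives $\E|I_j|=1/M$.
The Efron-Stein inequality says that
\[
\Var T\le\tfrac14\sum\nolimits_j\E|I_j|^2 .
\]
It remains to show that long intervals contribute little to $\E|I_j|$.
Moving \emph{all} erasure times by at most $x$ moves the endpoints of $I_j$ by at most $x$.
On the other hand, such moves enlarge the volume of a rare event by a large factor.
Thus, long intervals are much rarer than slightly shorter ones, and this gives $\Var T\le 2/\log M$.

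The setup is borrowed from earlier work.
The time $T$ and its min-max formula appear, for general monotone boolean functions, in Ahlberg and Steif~\cite{AhS}.
Hassani, Kudekar, Mondelli, and Urbanke~\cite{HKMU} call $T$ the extrinsic threshold, read the area theorem as a formula for its mean, and apply Chebyshev's inequality as we do.
They also use the fact that all coordinates are equally likely to trigger the threshold.
Their variance bound, proved through the Plotkin decomposition and Fourier analysis, is far stronger than ours but is specific to Reed-Muller codes.
The principle that rare pivotal events have large boundaries underlies~\cite{KKL,FS}, and Keller, Mossel, and Sen~\cite{KMS} relate influences to enlargement in the sup norm.
To our knowledge, the new step is the volume comparison for the intervals $I_j$ in Lemma~\ref{lem:interval}, which makes the ordinary Efron-Stein inequality sufficient.

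Section~\ref{sec:prelim} fixes notation and computes the mean of $T$.
Section~\ref{sec:threshold} bounds its variance and completes the proof of the theorem; these two sections are self-contained.
Section~\ref{sec:apps} and the appendices treat block-MAP decoding of Reed-Muller and BCH codes.
Section~\ref{sec:discussion} compares the proof with the original one, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\mc{C}\subseteq\F_q^N$ is a linear code with length $N\ge3$, dimension $0<K<N$, and rate $R=K/N$.
We keep the term bit-MAP for symbolwise decoding when $q>2$.
We write $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm.
For $E\subseteq[N]$, the subcode of words supported in $E$ is $\mc{C}[E]$.
The symbol $|\cdot|$ denotes cardinality for sets of positions, and length or volume for subsets of Euclidean space.

\subsection{Erasure Probabilities and Capacity}

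Suppose that a codeword is sent and each position is erased independently with probability $p$.
If $E$ is the erased set, then the codewords consistent with the output form a coset of $\mc{C}[E]$.
The bit-MAP decoder therefore fails at position $i$ exactly when some $c\in\mc{C}[E]$ has $c_i\ne0$.
Let $P_b(p)$ be the probability of this event, averaged over $i$.
The block-MAP decoder fails when $\mc{C}[E]\neq\{0\}$, and we denote that probability by $P_B(p)$.

\begin{definition}
A sequence of codes with rates tending to $r\in(0,1)$ \emph{achieves capacity} under bit-MAP (respectively, block-MAP) decoding if $P_b(p)\to0$ (respectively, $P_B(p)\to0$) for each $p\in[0,1-r)$.
\end{definition}

\subsection{Permutation Groups}

The permutation group of $\mc{C}$ consists of the coordinate permutations that map $\mc{C}$ onto itself.
It is \emph{transitive} if it can send any position to any other.
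It is \emph{doubly transitive} if, in addition, the subgroup fixing any position $i$ is transitive on $[N]\setminus\{i\}$.
That subgroup preserves the family
\[
\mc{S}_i=\{\supp(c)\setminus\{i\}\mid c\in\mc{C},\ c_i\ne0\}.
\]
From now on, the permutation group is assumed to be transitive.
Then $\mc{S}_i$ is non-empty because $K>0$.
Also, $\emptyset\notin\mc{S}_i$, since otherwise $\mc{C}$ would contain every unit vector.

\subsection{EXIT Functions and Extrinsic Thresholds}

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$, and erase position $j$ at time $U_j$.
The set $E_p=\{j\mid U_j\le p\}$ is then the erasure pattern of the channel with parameter $p$.
The \emph{extrinsic threshold} of position $i$ is
\begin{equation}
\label{eq:Ti}
T_i=\min_{S\in\mc{S}_i}\max_{j\in S}U_j .
\end{equation}
It is independent of $U_i$, and transitivity implies that its law is the same for all $i$.
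Its distribution function is the EXIT function of the code.
Decoding fails at position $i$ exactly when $U_i\le p$ and $T_i\le p$, so
\begin{equation}
\label{eq:Pb}
P_b(p)=p\Pr(T_i\le p).
\end{equation}
The area theorem~\cite{AKtB} takes the following form.

\begin{proposition}
\label{prop:mean}
For a code with transitive permutation group, $\E T_i=1-R$.
\end{proposition}
\begin{IEEEproof}
The times $U_j$ are almost surely distinct.
As $p$ goes from $0$ to $1$, the dimension of $\mc{C}[E_p]$ goes from $0$ to $K$.
At time $U_i$, it rises by one if $T_i<U_i$ and is otherwise unchanged.
Hence, $K=\sum_i\Pr(T_i<U_i)=\sum_i(1-\E T_i)$, and the $N$ terms are equal.
\end{IEEEproof}

\section{Sharp Thresholds via a Volume Inequality}
\label{sec:threshold}

We first show that small subsets of a cube grow quickly under enlargement.
For $A\subseteq[0,1]^M$ and $0<x<1$, let
\[
A^{+}=\{(1-x)u+xy\mid u\in A,\ y\in[0,1]^M\}\subseteq[0,1]^M .
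\]
Each point of $A^+$ differs from some point of $A$ by at most $x$ in every coordinate.
The next lemma is the Brunn-Minkowski inequality when one of the two sets is the cube.
The usual proof by slicing (see~\cite{Gardner}) is very short in this case.

\begin{lemma}
\label{lem:volume}
If $A\subseteq[0,1]^M$ is a finite union of closed axis-parallel boxes, then $|A^+|\ge|A|^{1-x}$.
\end{lemma}
\begin{IEEEproof}
We use induction on $M$, starting from the one-point space $M=0$, and we may assume $|A|>0$.
Let $f(s)$ and $g(s)$ be the volumes of the slices of $A$ and $A^+$ with last coordinate $s$.
The function $f$ takes finitely many values; let $F=f(s_0)>0$ be the largest.
For $s,y\in[0,1]$, the slice of $A^+$ at $(1-x)s+xy$ contains the enlargement of the slice of $A$ at $s$.
By induction,
\[
g\big((1-x)s+xy\big)\ge f(s)^{1-x}\ge F^{-x}f(s).
\]
Use this with $y=0$ for $s<s_0$, with all $y\in[0,1]$ for $s=s_0$, and with $y=1$ for $s>s_0$.
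The argument of $g$ then sweeps $[0,1]$ exactly once, and integration gives
\[
|A^+|\ge F^{-x}\big((1-x)|A|+xF\big)\ge|A|^{1-x},
\]
where the last step is the weighted AM-GM inequality.
\end{IEEEproof}

Now, let $M\ge2$ and let $\mc{S}$ be a non-empty family of non-empty subsets of $[M]$ that is invariant under a transitive group of permutations.
For $U$ uniform on $[0,1]^M$, put
\begin{equation}
\label{eq:T}
T=\min_{S\in\mc{S}}\max_{j\in S}U_j .
\end{equation}

\begin{definition}
The \emph{pivotal interval} of coordinate $j$ is $I_j=[a_j,b_j]$, where $a_j$ and $b_j$ are the values of $T$ when $U_j$ is replaced by $0$ and by $1$, respectively.
It does not depend on $U_j$.
\end{definition}

Separating the sets that contain $j$ from the others, we can write $T=\min\{\beta,\max\{\alpha,U_j\}\}$, where $\alpha,\beta\in[0,1]$ do not depend on $U_j$.
Thus, $I_j=[\min\{\alpha,\beta\},\beta]$, and $T$ is the point of $I_j$ nearest to $U_j$.
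In particular, $T=U_j$ if and only if $U_j\in I_j$.
Almost surely, exactly one $j$ has $T=U_j$, so symmetry gives
\begin{equation}
\label{eq:length}
\int_0^1\Pr(t\in I_j)\,dt=\E|I_j|=\Pr(T=U_j)=\frac1M .
\end{equation}

\begin{lemma}
\label{lem:interval}
For $j\in[M]$, $t\in[0,1]$, and $0<x\le1/2$,
\[
\Pr\big([t-x,t+x]\subseteq I_j\big)\le 2M^{-x}\Pr(t\in I_j).
\]
\end{lemma}
\begin{IEEEproof}
Let $A=\{a_j\le t-x,\ b_j\ge t+x\}\subseteq[0,1]^M$ be the event on the left.
Both $a_j$ and $b_j$ are built from coordinates and constants by minima and maxima.
Therefore, $A$ is a finite union of closed boxes, and $a_j,b_j$ move by at most $x$ when every coordinate moves by at most $x$.
It follows that $t\in I_j$ everywhere on $A^+$.
Also, $|I_j|\ge2x$ on $A$, so \eqref{eq:length} and Markov's inequality give $|A|\le1/(2xM)$.
By Lemma~\ref{lem:volume},
\[
|A|\le|A|^{x}\,|A^+|\le(2xM)^{-x}\Pr(t\in I_j).
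\]
Finally, $(2x)^{-x}\le e^{1/(2e)}<2$.
\end{IEEEproof}

\begin{theorem}
\label{thm:variance}
For a family $\mc{S}$ with transitive symmetry as above, $\Var T\le2/\log M$.
\end{theorem}
\begin{IEEEproof}
Let $\E_j$ denote averaging over $U_j$ alone.
The martingale increments $\E[T-\E_jT\mid U_1,\dots,U_j]$ are orthogonal and sum to $T-\E T$.
Jensen's inequality therefore gives the Efron-Stein bound~\cite{ES,BLM}, which is the first step in
\[
\Var T\le\sum_j\E(T-\E_jT)^2\le\frac14\sum_j\E|I_j|^2 .
\]
The second step holds because $T$ stays in $I_j$ as $U_j$ varies.

An interval of length $\ell\le1$ contains $[t-x,t+x]$ for a set of $t$ of measure $\max\{\ell-2x,0\}$.
The integral of this quantity over $0<x\le1/2$ is $\ell^2/4$.
Hence, by Lemma~\ref{lem:interval} and \eqref{eq:length},
\begin{align*}
\frac14\E|I_j|^2&=\int_0^{1/2}\!\!\int_0^1\Pr\big([t-x,t+x]\subseteq I_j\big)\,dt\,dx\\
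&\le\frac2M\int_0^{1/2}M^{-x}\,dx\le\frac{2}{M\log M}.
\end{align*}
Summing over $j$ finishes the proof.
\end{IEEEproof}

The main theorem follows, with a bound that does not depend on the field.

\begin{theorem}
\label{thm:main}
Let $\mc{C}$ be an $\F_q$-linear code of length $N\ge3$ and rate $R\in(0,1)$ with a doubly transitive permutation group.
For $0\le p<1-R$,
\[
P_b(p)\le\frac{2}{(1-R-p)^2\log(N-1)} .
\]
Consequently, every sequence of such codes with $N\to\infty$ and $R\to r\in(0,1)$ achieves capacity under bit-MAP decoding.
\end{theorem}
\begin{IEEEproof}
By double transitivity, Theorem~\ref{thm:variance} applies to $T_i$ with $M=N-1$.
Combine \eqref{eq:Pb}, Proposition~\ref{prop:mean}, and Chebyshev's inequality.
\end{IEEEproof}

\section{Applications}
\label{sec:apps}

Block-MAP decoding requires faster decay than Chebyshev's inequality provides.
Lemma~\ref{lem:interval} supplies this as well.

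\begin{proposition}
\label{prop:tail}
Under the hypotheses of Theorem~\ref{thm:main},
\[
P_b(p)\le(N-1)^{-(1-R-p)^2/16}.
\]
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:tail}.
\end{IEEEproof}

\subsection{Affine-Invariant Codes}

A linear code with positions indexed by a finite field is affine-invariant if it is preserved by all maps $z\mapsto az+b$ with $a\ne0$.
These maps send any two distinct field elements to any other two.
Theorem~\ref{thm:main} and Proposition~\ref{prop:tail} therefore apply to these codes.

\subsection{Reed-Muller Codes}

The code $\RM(v,m)$ has length $N=2^m$ and consists of the functions $\F_2^m\to\F_2$ of degree at most $v$; it is $\{0\}$ for $v<0$.
Invertible affine substitutions preserve degree and act doubly transitively on $\F_2^m$, so Theorem~\ref{thm:main} covers bit-MAP decoding.
To pass to blocks, we follow the idea of Pfister, Sprumont, and Z\'emor~\cite{PSZ} and use the support sizes of subcodes.
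The minimum sizes were determined by Wei~\cite{Wei}, but a rough bound is enough.

\begin{lemma}
\label{lem:support}
For integers $v$ and $m\ge0$, real $\gamma\ge1$, and $E\subseteq\F_2^m$,
\[
\dim\RM(v,m)[E]\le(2^\gamma-1)^{v-m}|E|^\gamma .
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:support}.
\end{IEEEproof}

\begin{theorem}
Binary codes $\RM(v_m,m)$ with $m\to\infty$ and rates tending to $r\in(0,1)$ achieve capacity under block-MAP decoding.
\end{theorem}
\begin{IEEEproof}
Fix $p<1-r$ and choose $\delta>0$ with $p'=pe^{\delta}<1-r$.
By Proposition~\ref{prop:tail}, there is a $\kappa\in(0,1)$ such that $P_b(p')\le N^{-2\kappa}$ for large $m$.
The support of $W=\mc{C}[E_{p'}]$ has expected size $NP_b(p')$.
Except with probability at most $N^{-\kappa}$, its size is therefore at most $N^{1-\kappa}$.
Condition on an erasure pattern for which this holds.

The law of large numbers, applied to the rate $2^{-m}\sum_{k\le v_m}\binom mk$, shows that $v_m/m\to1/2$.
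By Lemma~\ref{lem:support}, every non-zero subspace $V\subseteq W$ satisfies
\[
\frac{\dim V}{|\supp V|}\le N^{(1-\kappa)(\gamma-1)-\frac12\log_2(2^\gamma-1)+o(1)} .
\]
Apart from the $o(1)$ term, the exponent vanishes at $\gamma=1$ and has derivative $-\kappa$ there.
Fixing $\gamma$ slightly above $1$, we obtain an $\eta\in(0,1)$, depending only on $\kappa$, such that $|\supp V|\ge N^{\eta}\dim V$ for all such $V$ once $m$ is large.

Now, reveal independent uniformly chosen positions, where the number of draws is Poisson with mean $\delta N$.
Afterwards, the positions are erased independently with probability $p'e^{-\delta}=p$.
Let $V$ be the subcode supported on the currently erased set.
A draw lowers its dimension by one with probability $|\supp V|/N\ge N^{\eta-1}\dim V$.
Each draw thus multiplies the expected dimension by at most $1-N^{\eta-1}$, and the final expected dimension is at most $N\exp(-\delta N^\eta)$.
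Hence,
\[
P_B(p)\le N^{-\kappa}+N\exp(-\delta N^{\eta})\to0 .
\]
\end{IEEEproof}

\subsection{Bose-Chaudhuri-Hocquengham Codes}

Consider the primitive narrow-sense BCH code over $\F_q$ with designed distance $v+1$, extended by a parity symbol to length $N=q^m$.
We use three classical facts~\cite{KLP}, \cite[Ch.~5]{HP}: this code is affine-invariant, its minimum distance satisfies $\dmin\ge v+1$, and $N-K\le mv+1$.

\begin{theorem}
For fixed $q$, extended primitive narrow-sense BCH codes with $m\to\infty$ and rates tending to $r\in(0,1)$ achieve capacity under block-MAP decoding.
\end{theorem}
\begin{IEEEproof}
A block failure leaves at least $\dmin\ge(N-K)/m$ symbols undetermined.
Thus, $P_B\le NP_b/\dmin\le mP_b/(1-R)$.
For $p<1-r$, this tends to $0$ by Proposition~\ref{prop:tail}.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Original Proof}

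In the language of~\cite{KP}, $\Pr(t\in I_j)$ is the influence of bit $j$ at erasure probability $t$.
The original proof needs a lower bound on the total influence at each fixed $t$.
There, the Efron-Stein inequality applied to the failure indicator gives no factor that grows with $N$, and a stronger inequality has to be imported.
We apply it to $T$ instead.
Unlike the indicator, $T$ is Lipschitz in the erasure times, so the growing factor comes from comparing two volumes.
Lemmas~\ref{lem:volume} and~\ref{lem:interval} and Theorem~\ref{thm:variance} replace the sharp threshold theorem together with its whole proof.

There is a quantitative cost.
Our bound on the transition width is $O(1/\sqrt{\log N})$, whereas~\cite{KP} obtains $O(1/\log N)$.
This does not affect the main theorem, but it gives a weaker conclusion when the rates tend to $0$.
We have also not treated block-MAP decoding of non-binary Reed-Muller codes.

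\subsection{Conditions of Theorem~\ref{thm:main}}

The variance bound uses symmetry only through the inequality $\E|I_j|\le1/M$, since $\sum_j\E|I_j|=1$ holds without it.
Suppose that the permutation group is transitive and that the subgroup fixing $i$ has orbits of size at least $L\ge2$ on the remaining positions.
Then $\E|I_j|\le1/L$, and the same proof gives Theorem~\ref{thm:main} with $\log L$ in place of $\log(N-1)$.
For rates tending to $r\in(0,1)$, it is therefore enough that $L\to\infty$.
Double transitivity was first relaxed in this direction in~\cite{KCP}.

\section{Conclusion}
\label{sec:conclusion}

The bit-MAP capacity theorem for doubly transitive linear codes follows from the first two moments of the extrinsic threshold.
The mean is a dimension count.
The variance is small because the pivotal intervals have mean length $1/(N-1)$ and are stable under small changes of all erasure times.

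\appendices

\section{Proof of Proposition~\ref{prop:tail}}
\label{app:tail}

We use Herbst's argument~\cite{BLM}.
For positive $Z$, let $\Ent Z=\E[Z\log Z]-\E Z\log\E Z$, and define $\Ent_j$ in the same way with $\E_j$ in place of $\E$.
The subadditivity of entropy~\cite[Ch.~4]{BLM} states that $\Ent Z\le\sum_j\E\Ent_jZ$ for every bounded positive function $Z$ of independent variables $U_j$.

Let $T=T_i$, $M=N-1$, and $Z=e^{-\lambda T}$ with $0<\lambda\le\frac12\log M$.
Since $T=U_j$ exactly when $U_j\in I_j$,
\begin{equation}
\label{eq:density}
\E Z=\sum_j\int_0^1e^{-\lambda t}\Pr(t\in I_j)\,dt .
\end{equation}
By Jensen's inequality, $\Ent_jZ$ is at most the covariance of $Z$ and $\log Z$ under $\E_j$.
A covariance is at most one quarter of the product of the two ranges.
Therefore,
\begin{align*}
\Ent_jZ&\le\frac{\lambda|I_j|}{4}\big(e^{-\lambda a_j}-e^{-\lambda b_j}\big)
=\frac{\lambda^2}{4}\iint_{I_j\times I_j}e^{-\lambda s}\,ds\,ds'\\
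&\le\lambda^2\int_0^{1/2}\!\!\int_0^1e^{-\lambda(t-x)}\mathbf{1}\{[t-x,t+x]\subseteq I_j\}\,dt\,dx,
\end{align*}
where we substituted $\{s,s'\}=\{t-x,t+x\}$, which has two orderings and Jacobian $2$.
Take expectations, sum over $j$, and apply Lemma~\ref{lem:interval} and \eqref{eq:density} to get
\[
\Ent Z\le2\lambda^2\,\E Z\int_0^{1/2}e^{\lambda x}M^{-x}\,dx\le\frac{4\lambda^2}{\log M}\,\E Z .
\]
The function $\psi(\lambda)=\lambda^{-1}\log\E e^{-\lambda T}$ satisfies $\psi(0^+)=-\E T$ and $\psi'(\lambda)=\Ent Z/(\lambda^2\E Z)\le4/\log M$.
Hence, $\E e^{\lambda(\E T-T)}\le\exp(4\lambda^2/\log M)$.
Put $\Delta=\E T-p=1-R-p$ and $\lambda=\Delta(\log M)/8$.
Markov's inequality gives $\Pr(T\le p)\le M^{-\Delta^2/16}$, and \eqref{eq:Pb} completes the proof.

\section{Proof of Lemma~\ref{lem:support}}
\label{app:support}

Put $z=2^\gamma-1\ge1$ and use induction on $m$.
For $m=0$, the dimension is $0$ unless $v\ge0$ and $|E|=1$, in which case it is $1\le z^v$.

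For $m\ge1$, split $\F_2^m$ according to the last variable $x_m$.
Let the two halves contain $a\le b$ points of $E$, and let $y\in\{x_m,x_m+1\}$ vanish on the half with $a$ points.
Write a word of $\RM(v,m)[E]$ as $f+yg$ with $f\in\RM(v,m-1)$ and $g\in\RM(v-1,m-1)$.
Then $f$ is supported on those $a$ points.
If $f=0$, then $g$ is supported on the other $b$ points.
By rank-nullity and induction,
\[
\dim\RM(v,m)[E]\le z^{v-m}(za^\gamma+b^\gamma)\le z^{v-m}(a+b)^\gamma .
\]
The last step holds because $(a+b)^\gamma-b^\gamma$ is non-decreasing in $b$ and equals $za^\gamma$ at $b=a$.

\end{document}
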